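# How Often to Re-Cluster: Tight Communication Bounds for Cluster-Level Methods in Strongly Convex Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning divides $N$ edge nodes into $K$ clusters of size $n$ and may re-cluster them during training. Wang et al. left the best re-clustering period open. We determine how this period affects server communication for smooth, strongly convex losses with exact gradients. Our tight bounds concern span methods that access each cluster through its average loss and exchange one vector each way per epoch. They assume unrestricted dimension and a condition number $\kappa\ge12N^3\ln^2K$. With $P$ clusterings, reaching a small relative squared distance $\varepsilon\ge n^{-P}$ takes
$$\Theta\big(\sqrt{K\kappa/n}\;P\,(\varepsilon^{-1/(2P)}-1)\big)$$
epochs. We also give matching bounds for smaller $\varepsilon$. The lower bound holds even if the clusters are chosen with full knowledge of the data. At high accuracy, the best static clustering is therefore no better in the worst case than an arbitrary one, whereas random re-clustering every $\Theta(K\sqrt{\kappa/N})$ epochs saves a factor $\Theta(\sqrt n)$. No schedule saves more. For span methods with arbitrary local steps, we prove a weaker bound on the period.

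**Index Terms**—Federated Learning, Hierarchical Aggregation, Re-clustering, Communication Complexity, Lower Bound.

## I. INTRODUCTION

In edge computing, communication between nearby nodes is much cheaper than communication with a remote parameter server (PS). Federated learning (FL) with hierarchical aggregation exploits this difference. In the mechanism of Wang et al. [1], the nodes form $K$ balanced clusters, and a leader node aggregates the updates of each cluster. In each *epoch*, one leader exchanges a model with the PS. The dynamic version re-clusters the nodes every $\varrho K$ epochs, and [1] leaves the optimal $\varrho$ for future work.

In [1], re-clustering is a remedy for stragglers and failures. However, it also changes the objectives that the clusters optimize, so it may help when every node is healthy. One might expect this effect to be small, because the average loss of $n$ random nodes already resembles the global loss. We show that, for methods that rely on cluster averages, the benefit of one clustering is exhausted after the error has dropped by a factor of about $n$.

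Let $\tau=\sqrt{K\kappa/n}$. Under the assumptions in Section II, including large $\kappa$ and unrestricted dimension, our contributions are as follows:

1) We construct quadratic losses that are hard for every sequence of $P$ balanced clusterings. The resulting lower bound covers all span methods based on cluster averages, with unlimited computation inside clusters.

2) We give an algorithm that matches this bound up to a universal constant, simultaneously in $K,n,\kappa,P$ and $\varepsilon$.

3) We show that the period parameter $\varrho=\Theta(\sqrt{\kappa/N})$, which does not depend on $K$, attains the optimal cost $\Theta(\tau\ln(1/\varepsilon))$. For large clusters, it is the longest period that does so. If arbitrary local steps are allowed, the longest such period is larger by at most a factor $O(K\ln K)$.

We count only exchanges with the PS, and we assume that any nodes may be grouped together. We do not model wall-clock time, gradient noise or failures.

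## II. PRELIMINARIES

This section reviews earlier work, describes the mechanisms covered, and states the problem and the main theorem.

### A. Federated Learning with Clusters

If an adversary fixes the clusters, training is a finite-sum problem with $K$ components. For $\kappa\ge K$, its complexity is of order $\sqrt{K\kappa}\ln(1/\varepsilon)$ [2], [3]. Such lower bounds say nothing about well-chosen clusters. Indeed, Arjevani and Shamir [4] note that their round lower bounds do not apply to random partitions.

For one random partition, Lee et al. [5] prove a lower bound of $\tilde\Omega(\sqrt{\kappa/n}\ln(1/\varepsilon))$ parallel rounds. Their matching algorithm accesses individual, freshly sampled losses. For $K=2$, our static bound is larger by a factor $\sqrt n$, for the narrower class of methods that use cluster averages and one-vector messages.

Statistical preconditioning does use cluster averages. For ridge regression it achieves relative condition number $O(1+(\kappa/n)\ln d)$ in dimension $d$ [6]. Our instances have $\ln d=\Omega(N)$, so the two results are consistent.

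Random grouping has been analyzed for hierarchical SGD [7]. Mendler-Dünner and Lucchi [8] compare static partitioning with repartitioning at every step for block-diagonal preconditioning. Both works study particular algorithms. We know of no earlier tight trade-off between communication and the number of clusterings in our setting.

**TABLE I: Comparison of communication bounds**

| Work | Clusterings | Cost |
|---|---|---|
| [2], [3] | one, adversarial | $\Theta(\sqrt{K\kappa}\ln\frac1\varepsilon)$ epochs |
| [5] | one, random | $\tilde\Omega(\sqrt{\kappa/n}\ln\frac1\varepsilon)$ rounds |
| Theorem 1 | one, best possible; $\varepsilon\le n^{-2}$ | $\Theta(\sqrt{K\kappa}\ln\frac1\varepsilon)$ epochs |
| Theorem 1 | $P\ge\ln\frac1\varepsilon$, best possible | $\Theta(\sqrt{K\kappa/n}\ln\frac1\varepsilon)$ epochs |

### B. Loss Functions

There are $N=Kn$ nodes, with $K,n\ge2$. Node $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. The global loss $F=\frac1N\sum_if_i$ has minimizer $w^*$.

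**Assumption 1:** Every $f_i$ is $\mu$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\mu\ge12N^3\ln^2K$.

In particular, $\kappa\ge12N$ and $\tau=K\sqrt{\kappa/N}\ge K$. With $\Delta=F(0)-F(w^*)>0$, the error of a model is
$$\operatorname{err}(w)=\frac{\mu\|w-w^*\|^2}{2\Delta}\le\frac{F(w)-F(w^*)}{\Delta}.$$
Our lower bounds therefore also hold for the relative loss gap.

A *clustering* is an ordered partition $(C_1,\dots,C_K)$ of the nodes into sets of size $n$. We write
$$F_k=\frac1n\sum_{i\in C_k}f_i,\qquad \operatorname{prox}_{k,\lambda}(w)=\arg\min_u\Big\{F_k(u)+\frac\lambda2\|u-w\|^2\Big\}.$$

### C. Cluster-based Mechanisms

We use a span model in the spirit of [4]. The PS and each cluster have a *memory*, which is a linear subspace of $\mathbb R^d$, initially $\{0\}$. A run consists of phases, with one clustering per phase.

**Definition 1:** A *cluster-level method* uses three operations.

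1) *Cluster computation (free).* For $w$ in its memory, cluster $k$ adds $\nabla F_k(w)$ or $\operatorname{prox}_{k,\lambda}(w)$, with any $\lambda>0$.

2) *Epoch (cost 1).* The PS sends one vector from its memory to one cluster. That cluster computes and returns one vector from its own memory.

3) *Re-clustering (cost $K$).* Let $W$ be the sum of all memories. Every memory becomes the span of $W$ and all $\nabla f_i(w)$ with $w\in W$. A new phase then begins.

The output is any vector in the sum of the memories. All choices may be randomized and may depend on the entire instance.

A *node-level method* may also use the gradient and proximal map of each individual $f_i$, $i\in C_k$, in operation 1.

With exact gradients and equal weights, the mechanisms of [1] are node-level methods for any number $H$ of local steps. They are cluster-level methods when $H=1$. Stale updates and arbitrary staleness weights are covered, since memories retain old vectors.

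### D. Problem Formulation

Let $T^*(\varepsilon,P)$ be the least $T$ such that, on every instance in every dimension, some cluster-level method with cost at most $T$ and at most $P$ phases achieves $\mathbb E\operatorname{err}\le\varepsilon$. Define
$$\psi(G)=\sqrt{\min\{G,n\}}-1+\sqrt n\,\ln^+(G/n),\qquad \ln^+=\max\{\ln,0\}.$$

**Theorem 1:** There is a universal $\varepsilon_0>0$ such that, under Assumption 1, for all $\varepsilon\le\varepsilon_0$ and $P\ge1$,
$$T^*(\varepsilon,P)=\Theta\big(\tau P\,\psi(\varepsilon^{-1/P})\big).$$
The implied constants are universal.

## III. LOWER BOUNDS FOR CLUSTER-BASED FL

This section proves the following theorem.

**Theorem 2:** There are universal constants $c\in(0,1)$ and $C$ with the following property. Fix parameters satisfying Assumption 1, and fix $T$, $P$ and $m\in[1,n]$. In each case below, there is a quadratic instance on which every run of cost at most $T$ with at most $P$ phases satisfies the stated bound.

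(a) Cluster-level methods: $\operatorname{err}\ge(c/m)^P\exp\big(-CT/(\tau\sqrt m)\big)$.

(b) Node-level methods, for integer $m$: $\operatorname{err}\ge\big(c\,(eK)^{-Km}\big)^P\exp\big(-CT/(\tau\sqrt m)\big)$.

(c) Node-level methods, regardless of $P$: $\operatorname{err}\ge c\exp(-CT/\tau)$.

For (a), we hide a parameter $t$ in the angles between clusters. On a subspace that carries about a $1/m$ share of the solution, each cluster's Hessian has a spectrum independent of $t$. Dependence on $t$ can then be built up only by communication. We finally stack $P$ such instances so that each re-clustering exposes a new one.

### A. Polynomial Approximation

A *linear run* is specified by a starting vector $b$ and a set of linear operators for each cluster. All memories start as $\operatorname{span}\{b\}$. Clusters apply their own operators freely and communicate in epochs. The *reach* is the sum of the final memories.

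We use harmonic measure, a standard tool for Krylov methods [9]. Given $a,\nu>0$, put $t(\zeta)=a(2-\zeta-\zeta^{-1})/4$, and let $\xi\in(0,1)$ solve $t(\xi)=-\nu$. Let $\omega$ be the image under $t$ of the Poisson measure $\frac{1-\xi^2}{|1-\xi\zeta|^2}\frac{|d\zeta|}{2\pi}$ on the unit circle. It is a probability measure on $(0,a)$ with density
$$\frac{\sqrt{\nu(a+\nu)}}{\pi(t+\nu)\sqrt{t(a-t)}}.$$
For every polynomial $\phi$ of degree at most $D$ and every $s>0$,
$$\int\ln|\phi|\,d\omega\ge\ln|\phi(-\nu)|-2D\sqrt{\nu/a},\tag{1}$$
$$\int\ln\frac{t+\nu}{\nu}\,d\omega\le\ln4,\qquad \omega(t>s)\le\sqrt{\nu/s}.\tag{2}$$

For (1), apply subharmonicity of $\ln|\zeta^D\phi(t(\zeta))|$ at $\xi$, and use $\ln(1/\xi)\le\xi^{-1/2}-\xi^{1/2}=2\sqrt{\nu/a}$.

For (2), note that $(t+\nu)/\nu=|1-\xi\zeta|^2/(1-\xi)^2$ on the circle, so the integral equals $2\ln(1+\xi)$. For $s<a$, integrating the density gives $\omega(t>s)=\frac2\pi\arctan\sqrt{\frac{\nu(a-s)}{(a+\nu)s}}$.

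Now fix $a_1,\dots,a_K\ge a$. For $t\in(0,a)$, set
$$\gamma_k=\sqrt{a_k-t},\qquad z_k=\gamma_ke_0+\sqrt t\,e_k\in\mathbb R^{K+1}.$$
Take $g\ge1$ disjoint pairs $(k_p,l_p)$ of clusters, such that all $2g$ clusters have the same value of $a_k$. Put $d_p=(e_{k_p}-e_{l_p})/\sqrt2$.

**Lemma 1:** Consider a linear run with $T$ epochs on families $x=(x_p(t))_{p\le g,\,t\in(0,a)}$. The starting family is $(d_p)$, and cluster $k$ may multiply every member by $z_kz_k^\top$. For every $x$ in the reach, there is a polynomial $R\ge0$ of degree at most $2(T+K)$ such that
$$\frac1g\sum_p\Big\|x_p(t)-\frac{\nu\,d_p}{t+\nu}\Big\|^2\ge\Big(\frac\nu{t+\nu}\Big)^2R(t),\qquad \int\ln R\,d\omega\ge-\Big(\frac{4T}g+8\Big)\sqrt{\frac\nu a}.$$

*Proof:* Let $\gamma$ be the common value of $\gamma_k$ on the paired clusters, and put $\tilde z_k=\sqrt t\,(\gamma/\gamma_k)z_k$. Then
$$z_kz_k^\top d_p=\langle e_k,d_p\rangle\tilde z_k,\qquad z_kz_k^\top\tilde z_k=a_k\tilde z_k,\qquad z_kz_k^\top\tilde z_l=(a_k-t)\tilde z_k\quad(l\ne k).$$
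Following the run, we can therefore represent every family as
$$x_p=\sigma d_p+\sum_ky_{k,p}(t)\,\tilde z_k,$$
with $\sigma\in\mathbb R$ and rows $y_k\in\mathbb R[t]^g$. Applying the operator of cluster $k$ sets $\sigma$ and all other rows to zero, and produces the row
$$y_k^{\rm new}=\sigma\,(\langle e_k,d_p\rangle)_p+a_k\sum_ly_l-t\sum_{l\ne k}y_l.\tag{3}$$

We maintain a real vector space $\mathcal Y$ of rows, initially the constant rows. An *extension* adjoins $ty$ for one $y\in\mathcal Y$. Whenever cluster $k$ receives a message, we adjoin $t\sum_{l\ne k}y_l$ for that message. By (3) and induction, two properties hold throughout:

- All rows of all families lie in $\mathcal Y$.
- Every family held by cluster $k$ satisfies $t\sum_{l\ne k}y_l\in\mathcal Y$.

Thus the whole run needs only $T$ extensions.

The matrix $Q_{qp}=\langle d_q,x_p\rangle$ has the form $\sigma I+tY$, where the rows of $Y$ lie in $\mathcal Y$. Define
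$$E(t)=I-\frac{t+\nu}\nu Q(t).$$
Adjoin the rows of $tY$ and then those of $tQ$. After $D=T+2g$ extensions in total, the rows of $E$ lie in $\mathcal Y$. In particular, its entries have degree at most $D$.

The determinant also has degree at most $D$, by the usual realization argument from linear systems theory [10]. Stack the adjoined rows in a matrix $U$. There are constant matrices $U_0,L,E_0,E_1$, with $L$ strictly lower triangular, such that $U=t(U_0+LU)$ and $E=E_0+E_1U$. Since $\det(I-tL)=1$, the Schur complement formula gives
$$\det E=\det\begin{pmatrix}I-tL&-tU_0\\E_1&E_0\end{pmatrix}.$$
Only $D$ rows on the right depend on $t$, and each is affine in $t$.

Set $R=\|E\|_F^2/g$. Projection onto the orthonormal vectors $d_q$ gives the first inequality. By the AM–GM inequality, $R\ge|\det E|^{2/g}$. Since $E(-\nu)=I$, (1) gives the second. ∎

### B. Static Clusters

**Lemma 2:** For $m\in[1,n]$ and any $T_{\max}$, there are a Euclidean space $Z$, a unit vector $b$ and matrices $0\preceq A_i\preceq(\beta/2)I$ with the following property. Put
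$$\bar A=\frac1N\sum_iA_i,\qquad z=\mu(\bar A+3\mu I)^{-1}b.$$
For every clustering and every linear run from $b$ with $T\le T_{\max}$ epochs and operators $B_k=\sum_{i\in C_k}A_i$,
$$\operatorname{dist}(z,\text{reach})^2\ge\frac{c_1}m\exp\Big(-\frac{C_1T}{\tau\sqrt m}\Big).\tag{4}$$
For integer $m$, there is another such construction in which cluster $k$ may use every $A_i$, $i\in C_k$, and (4) holds with $1/m$ replaced by $(eK)^{-Km}$. The constants $c_1,C_1>0$ are universal.

*Proof:* Let $a=m/4$, $\nu=6N/\kappa$ and $J=\lceil K/8\rceil$. Let $\theta(t)=1$ for $t\le1/2$ and $\theta(t)=K^{-N}$ otherwise.

Richter's theorem [11] states that the integrals of finitely many integrable functions under a probability measure are reproduced by a finitely supported probability measure on the same space. Choose such a measure $\hat\omega$ for $\omega$ and the functions
$$\theta(t)\,t^j/(t+\nu)^2,\qquad 0\le j\le2(T_{\max}+K).$$

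*Construction.* A *marking* $M$ is an ordered list of $J$ disjoint pairs $(i_p,j_p)$ of nodes. Given $M$ and $t$, set
$$c_i=\sqrt{\frac{a-t}n+\frac14\mathbf 1[i\text{ is marked}]}.$$
For a clustering, define in $\mathbb R^{N+1}$
$$\gamma_k^2=\sum_{i\in C_k}c_i^2,\qquad \hat e_k=\frac1{\gamma_k}\sum_{i\in C_k}c_ie_i,\qquad z_k=\gamma_ke_0+\sqrt t\,\hat e_k.$$
Because the clusters are balanced, $\gamma_k^2=a_k-t$. Here $a_k$ equals $a$ plus one quarter of the number of marked nodes in $C_k$, and does not depend on $t$.

The space $Z$ has one block $\mathbb R^{N+1}$ for each tuple $(M,\mathcal C',p,t)$, where $\mathcal C'$ is a clustering, $p\le J$ and $t\in\operatorname{supp}\hat\omega$. Let $\pi$ be the probability of the tuple when $M,\mathcal C',p$ are uniform and $t\sim\hat\omega$, all independently. On this block, $b$ equals $\sqrt{\pi/2}\,(e_{i_p}-e_{j_p})$ and $A_i=(\beta/2)v_iv_i^\top$, where
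$$v_i=\begin{cases}c_ie_0+\sqrt t\,e_i,&t\le1/2,\\ z'_k/\sqrt n,&t>1/2,\ i\in C'_k.\end{cases}$$
The vectors $z'_k$ are computed from $\mathcal C'$. Since $c_i^2\le1/2$ and $a_k/n\le1/2$, we have $\|v_i\|\le1$. Blocks of the first type resemble the equicorrelated example in [8].

*Reduction to Lemma 1.* Fix the actual clustering $\mathcal C$. Call a block *matched* if $t\le1/2$ or $\mathcal C'=\mathcal C$. For given $M,p,t$, at least a fraction $\theta(t)$ of the blocks are matched. On a matched block,
$$\sum_{i\in C_k}v_iv_i^\top=z_kz_k^\top+\mathbf 1[t\le1/2]\;t\Big(\sum_{i\in C_k}e_ie_i^\top-\hat e_k\hat e_k^\top\Big).$$
Hence the projection $\Pi$ onto $\operatorname{span}\{e_0,\hat e_1,\dots,\hat e_K\}$ commutes with $B_k$. On its range, $B_k=(\beta/2)z_kz_k^\top$.

Call pair $p$ *good* if each of its nodes is the only marked node in its cluster. Let $k_p,l_p$ be these clusters, and put $d_p=(\hat e_{k_p}-\hat e_{l_p})/\sqrt2$. Both clusters have $a_k=(m+1)/4$, so $\sum_kz_kz_k^\top d_p=t\,d_p$. On matched blocks with good $p$, it follows that
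$$\Pi b=\sqrt\pi\,\alpha\,d_p,\qquad \Pi z=\frac{\sqrt\pi\,\alpha}3\cdot\frac{\nu\,d_p}{t+\nu},\qquad \alpha^2=\frac{1/4+(a-t)/n}{(m+1)/4-t}\ge\frac1{m+1}.$$

Fix a marking with $g\ge1$ good pairs, and a vector $x$ in the reach. Repeat the operations that produced $x$ on the families of Lemma 1, identifying $\hat e_k$ with $e_k$. This gives a family $\tilde x$ with $\Pi x=\sqrt\pi\,\alpha\,\tilde x_p(t)$ on all these blocks.

Apply Lemma 1 to $3\tilde x$. The contribution of this marking to $\|x-z\|^2$, divided by its probability, is at least
$$\frac g{9J(m+1)}\int\theta(t)\Big(\frac\nu{t+\nu}\Big)^2R(t)\,d\hat\omega.\tag{5}$$
We may replace $\hat\omega$ by $\omega$. By Jensen's inequality, (2) and Lemma 1, the integral is at least
$$\frac1{16}\exp\Big(-\sqrt{2\nu}\,N\ln K-\Big(\frac{4T}g+8\Big)\sqrt{\frac\nu a}\Big).\tag{6}$$
Assumption 1 gives $\sqrt{2\nu}\,N\ln K\le1$. Thus the exponentially small weight of the matched blocks with $t>1/2$ costs only a constant factor. Moreover, $\sqrt{\nu/a}\le5K/(\tau\sqrt m)\le5$.

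*Counting good pairs.* Two distinct random nodes share a cluster with probability less than $1/K$. A given pair therefore fails to be good with probability at most $(4J-3)/K\le3/4$. Hence $\mathbb Eg\ge J/4$, and $g\ge J/8\ge K/64$ with probability at least $1/8$. Summing (5) over these markings proves (4).

*Node-level construction.* Take $a_k=a$ for all $k$, and fix $g=\lfloor K/2\rfloor$ disjoint pairs of clusters. Choose $\hat\omega$ as above, but with $\theta\equiv(eK)^{-Km}$.

Use blocks $\mathbb R^{K+1}$ indexed by $(I_1,\dots,I_K,p,t)$, where the $I_k$ are disjoint sets of $m$ nodes and $p\le g$. The weights $\pi$ are again uniform, apart from $t\sim\hat\omega$. On a block, put $b=\sqrt\pi\,d_p$. Put $v_i=z_k/\sqrt m$ for $i\in I_k$, and $v_i=0$ for the remaining nodes.

A block is matched if $I_k\subseteq C_k$ for all $k$. Since $n(n-1)\cdots(n-m+1)\ge(n/e)^m$, the matched fraction is at least $\theta$. On matched blocks, every operator available to cluster $k$ is a multiple of $z_kz_k^\top$, so Lemma 1 applies directly. The squared distance is at least $1/9$ times the integral in (5). That integral is at least $\frac\theta{16}\exp\big(-(4T/g+8)\sqrt{\nu/a}\big)$, and $g\ge K/3$. ∎

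### C. Extension to Dynamic Clusters

*Proof of Theorem 2(a) and (b):* Take $Z,b,A_i,z$ from the appropriate part of Lemma 2, with $T_{\max}=T$. We work in the truncated tensor algebra $\bigoplus_{j=0}^PZ^{\otimes j}$, whose level 0 is spanned by a unit vector $e_\varnothing$. Define three operators:

- $\hat A_i$ applies $A_i$ to the last tensor factor, and is zero on level 0.
- $Sx=x\otimes b$ below level $P$, and $S=0$ on level $P$.
- $\Lambda$ is the scalar $2+\langle b,z\rangle$ below level $P$, and the scalar 2 on level $P$.

The losses are $f_i(w)=\frac12w^\top H_iw-3\mu\langle e_\varnothing,w\rangle$, where
$$H_i=\hat A_i+\mu I+\mathbf 1[i=1]\,N\mu\,(\Lambda-S-S^\top).$$
Only node 1 connects different levels. Since $\|S\|\le1$ and $0\le\langle b,z\rangle\le1/3$, we have
$$\mu I\preceq H_i\preceq(\beta/2+\mu+5N\mu)I\preceq\beta I.$$
Using $(\bar A+3\mu I)z=\mu b$, substitution level by level gives
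$$w^*=\bigoplus_{j=0}^Pz^{\otimes j},\qquad \Delta=3\mu/2.$$

Give $e_\varnothing$ to every party. The inverse of an invertible matrix is a polynomial in that matrix. Every cluster computation thus reduces to linear combinations and products with the permitted Hessians.

Pad the run with empty phases so that it has exactly $P$. Let $T_r$ be the number of epochs in phase $r$. We construct unit vectors $u_1,\dots,u_P\in Z$ with the following property.

(∗) At the end of phase $r$, all memories are orthogonal to $u_1\otimes\dots\otimes u_r\otimes Z^{\otimes j}$ for every $j\ge0$.

Suppose $u_1,\dots,u_{r-1}$ have been chosen. For a vector $w$, let $w^{(j)}\in Z^{\otimes j}$ be its level-$(r-1+j)$ component, contracted against $u_1\otimes\dots\otimes u_{r-1}$.

At the start of phase $r$, every stored vector has $w^{(j)}=0$ for all $j\ge1$. This is clear for $r=1$. For $r>1$, property (∗) gives $w^{(j)}=0$ for all $j\ge0$ before re-clustering. For $j\ge1$, the component $(H_iw)^{(j)}$ depends linearly on $w^{(j-1)},w^{(j)},w^{(j+1)}$ alone. Hence it also vanishes for the gradients shared during re-clustering.

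We now simulate phase $r$ by a linear run on $Z$, in which each message $w$ is replaced by $w^{(1)}$. Let $V_*$ be the simulated memory of the cluster containing node 1. The simulation maintains two invariants for every stored $w$:

- $w^{(1)}$ lies in the simulated memory of the party that holds $w$.
- $w^{(j)}\in V_*\otimes Z^{\otimes(j-1)}$ for $j\ge2$.

Linear combinations, messages and level-wise scalars preserve both invariants. The operator $\hat A_i$ applies $A_i$ to $w^{(1)}$ and leaves the first factor of the higher components unchanged. Thus the simulated cluster needs only $B_k$ in case (a), and only its own $A_i$ in case (b).

The operators $S$ and $S^\top$ are used only by the cluster of node 1. They create a multiple of $b$ in the first component, or move components whose first factor already lies in $V_*$. They too preserve both invariants.

Let $V_r$ be the reach of the simulated run, which has $T_r$ epochs. By Lemma 2, $z\notin V_r$. Let $u_r$ be the normalized projection of $z$ onto $V_r^\perp$. The invariants imply (∗), and $\langle z,u_r\rangle=\operatorname{dist}(z,V_r)$.

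The output is orthogonal to $u_1\otimes\dots\otimes u_P$. Therefore
$$\operatorname{err}\ge\frac13\prod_{r=1}^P\operatorname{dist}(z,V_r)^2.$$
Lemma 2 and $\sum_rT_r\le T$ complete the proof. ∎

### D. Unlimited Re-clustering

The last bound adapts the familiar argument that distributes the links of a tridiagonal quadratic among the components [4], [5], [12].

*Proof of Theorem 2(c):* Let $\chi\in(0,1)$ solve $(1-\chi)^2/\chi=8N/\kappa$. Then $\ln(1/\chi)\le\sqrt8\,K/\tau$.

Take one block, with coordinates $x_0,\dots,x_\ell$, for every sequence $(i_1,\dots,i_\ell)$ of nodes. On this block, the losses consist of the following terms:

- Every node has $\frac\mu2\|x\|^2-\frac\mu{1-\chi}x_0$.
- Node $i_j$ has link $j$, namely $\frac\beta{16}(x_{j-1}-x_j)^2$.
- Node 1 has $\frac\beta{16}(1-\chi)x_\ell^2$.

These losses are $\mu$-strongly convex and $\beta$-smooth. On every block, the minimizer is $x_j=\chi^j$ and the initial gap is $\mu/(2(1-\chi))$.

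Fix a run and choose a uniformly random block. Extend its labels to an infinite i.i.d. sequence. Divide each phase into windows of $\lfloor K/2\rfloor$ epochs, the last possibly shorter.

We maintain a stopping index $X$ for the label sequence, initially 0. Between windows, the memory of the PS is supported on coordinates at most $X$. A cluster can reach beyond $X$ only along consecutive links $X+1,X+2,\dots$ that it holds.

For each window, advance $X$ to the first later link held by none of the clusters contacted in that window. These clusters contain at most half of the nodes, so the expected increase is at most 2.

At the end of a phase, advance $X$ to the first link after $X+1$ whose holder is outside the cluster of $i_{X+1}$. All memories are then supported strictly below the new $X$, which leaves room for the gradients shared during re-clustering. The expected increase is at most 3.

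The number of phases is $P'\le1+T/K$, and there are at most $3T/K+P'$ windows. At the end, therefore, $\mathbb EX\le11T/K+5$. Summing the squares of the missing coordinates and applying Jensen's inequality gives
$$\operatorname{err}\ge\frac{\mathbb E\chi^{2X+2}-\chi^{2\ell+2}}{1+\chi}\ge\frac14\chi^{22T/K+12}$$
for sufficiently large $\ell$. Since $K\le\tau$, the claim follows. ∎

## IV. RE-CLUSTERING ALGORITHM FOR FL

### A. Algorithm Description

Alg. 1 applies Point-SAGA [3] to the cluster losses, with decreasing step sizes as in [13]. Each node keeps the last model $u_i$ of its cluster and carries it into its next cluster. Averaging the nodes' gradients at these models over a new random cluster reduces the mean squared error of the initial correction terms $h_k$ by a factor $n$.

Initially all $u_i=0$. The final output is $\frac1N\sum_iu_i$.

**Algorithm 1** One stage with length parameter $L$

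1. Each cluster uploads $h_k=\frac1n\sum_{i\in C_k}\nabla f_i(u_i)$.
2. The PS subtracts the mean of these vectors from each $h_k$ and sets $x=\frac1N\sum_iu_i$.
3. It draws $s^*\in\{1,\dots,L\}$ with probability proportional to $\lambda_s=\mu s/3$.
4. For $s=1,\dots,s^*-1$, it picks $k$ uniformly and sends $y=x+(h_k-\bar h)/\lambda_s$, where $\bar h$ is the current mean of the $h_k$. It receives $x\leftarrow\operatorname{prox}_{k,\lambda_s}(y)$ and sets $h_k\leftarrow\lambda_s(y-x)$.
5. It sends $y_k=x+(h_k-\bar h)/\lambda_{s^*}$ to every cluster. Cluster $k$ sets $u_i=\operatorname{prox}_{k,\lambda_{s^*}}(y_k)$ for all $i\in C_k$ and uploads this model.

A stage uses at most $L+2K$ epochs. Its operations are all allowed by Definition 1.

### B. Convergence Analysis

Let $\delta_i=\nabla f_i(u_i)-\nabla f_i(w^*)$, and define
$$\Psi=\max\Big\{\frac\mu N\sum_i\|u_i-w^*\|^2,\ \frac1{\beta N}\sum_i\|\delta_i\|^2\Big\}.$$
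Strong convexity and smoothness give $\Psi\le2\Delta$ initially. The output satisfies $\operatorname{err}\le\Psi/(2\Delta)$.

**Lemma 3:** If the clustering is uniformly random and independent of the $u_i$, one stage gives $\mathbb E\Psi^{\rm new}\le7(\tau/L)^2\Psi$. For an arbitrary clustering, it gives $\mathbb E\Psi^{\rm new}\le7n(\tau/L)^2\Psi$.

*Proof:* Put $h_k^*=\nabla F_k(w^*)$. These vectors have mean zero. For the analysis, continue line 4 through $s=L$, and define before step $s$
$$V_s=\lambda_s^2\|x-w^*\|^2+\sum_k\|h_k-h_k^*\|^2.$$
The new values satisfy $h_k^+=\nabla F_k(x^+)$ and
$$\lambda_s(x^+-w^*)+(h_k^+-h_k^*)=\lambda_s(x-w^*)+(h_k-h_k^*-\bar h).\tag{7}$$
Over the choice of $k$, the last term has mean zero and mean square at most $\frac1K\sum_k\|h_k-h_k^*\|^2$.

Let $\varphi_s=\langle h_k^+-h_k^*,x^+-w^*\rangle$. Squaring (7) and taking expectations gives
$$\mathbb E\Big[\lambda_s^2\|x^+-w^*\|^2+2\lambda_s\varphi_s+\sum_l\|h_l^+-h_l^*\|^2\Big]\le\mathbb EV_s.$$
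Now $\varphi_s\ge\mu\|x^+-w^*\|^2$ and $\lambda_{s+1}^2\le\lambda_s^2+\mu\lambda_s$. Hence $\mathbb EV_{s+1}+\lambda_s\mathbb E\varphi_s\le\mathbb EV_s$.

By strong convexity and co-coercivity, $\Psi\le\frac1N\sum_i\langle\delta_i,u_i-w^*\rangle$ for any models $u_i$. After line 5, the right side is the average of $\varphi_{s^*}$ over the choice of $k$. Summing over $s$ therefore yields
$$\mathbb E\Psi^{\rm new}\le\frac{\sum_s\lambda_s\mathbb E\varphi_s}{\sum_s\lambda_s}\le\frac{6\,\mathbb EV_1}{\mu L^2}.$$

After line 2, $h_k-h_k^*$ is the average of $\delta_i-\bar\delta$ over $C_k$, where $\bar\delta=\frac1N\sum_i\delta_i$. For a uniformly random cluster, its mean square is at most $\beta\Psi/n$. Thus
$$\mathbb EV_1\le\Big(\frac\mu9+\frac{K\beta}n\Big)\Psi\le\frac{10}9\mu\tau^2\Psi.$$
For an arbitrary clustering, Jensen's inequality gives $\sum_k\|h_k-h_k^*\|^2\le K\beta\Psi$, which loses a factor $n$. ∎

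### C. Optimal Communication Cost

*Proof of Theorem 1:* Put $G=\varepsilon^{-1/P}$. We use the elementary bounds
$$\tfrac12\ln G\le\psi(G)\le\sqrt G\,\min\{3,\ln G\}.$$

*Upper bound.* If $G\le e$, use $\lceil\ln(1/\varepsilon)\rceil\le P$ independent random clusterings. On each, run one stage with $L=\lceil5\tau\rceil$. Each stage reduces $\mathbb E\Psi$ by a factor at least $e$. The cost is $O(\tau P\ln G)$.

If $G>e$, use $P$ independent random clusterings. On each, first run one stage with $L=\lceil3\tau\sqrt{\min\{G,n\}}\rceil$. Then run $\lceil\ln^+(G/n)\rceil$ stages with $L=\lceil5\tau\sqrt n\rceil$. By Lemma 3, each phase reduces $\mathbb E\Psi$ by a factor at least $G$. Since $\min\{G,n\}\ge2$ and $K\le\tau$, it costs $O(\tau\psi(G))$.

*Lower bound.* If $G<e/c$, then $\psi(G)=O(\ln G)$. For $\varepsilon\le\varepsilon_0$, Theorem 2(c) gives $T=\Omega(\tau P\ln G)$.

Otherwise, apply Theorem 2(a) with $m=\min\{n,cG/e\}$. It gives
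$$T\ge C^{-1}\tau P\sqrt m\,\ln(cG/m).$$
If $m=cG/e$, this is $\Omega(\tau P\sqrt G)$. If $m=n$, then $\ln(cG/n)\ge1$, so it is $\Omega\big(\tau P\sqrt n\,(1+\ln(G/n))\big)$. Both bounds are $\Omega(\tau P\psi(G))$. ∎

### D. Fixed Re-clustering

We return to the period $\varrho K$ of [1]. Define
$$\varrho^*=\tau/K=\sqrt{\kappa/N}.$$

**Corollary 1:** Under Assumption 1, consider $P$ phases of $\varrho K$ epochs each, and put $x=\varrho/\varrho^*$. The following hold with universal constants $c',C'>0$.

1) If $10\le x\le\sqrt n$, the minimax expected error of cluster-level methods lies between $(c'/x)^{2P}$ and $(4/x)^{2P}$.

2) If $x\ge K\ln(eK)$, there is an instance on which every node-level method satisfies
$$\frac{\ln(1/\operatorname{err})}{P\varrho K}\le\frac{C'}\tau\Big[\Big(\frac{K\ln(eK)}x\Big)^{1/3}+\frac1{\sqrt n}\Big].$$

*Proof:* The total cost is at most $2Px\tau$. For part 1, use Theorem 2(a) with $m=x^2$, and Lemma 3 with $L=(\varrho-2)K\ge0.8x\tau$. For part 2, use Theorem 2(b) with $m=\min\{n,\lfloor(x/(K\ln(eK)))^{2/3}\rfloor\}$. ∎

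By Lemma 3, the choice $\varrho=\lceil10\varrho^*\rceil$ needs $O(\tau)$ epochs per factor $e$ of accuracy. By Theorem 2(c), no other period improves on this order. In the range of part 1, a cluster-level method with period $x\varrho^*$ needs $\Theta(\tau x/\ln x)$ epochs per factor $e$. Part 2 shows that, for large $n$, local steps cannot preserve the optimal rate once $\varrho$ is much larger than $\varrho^*K\ln K$.

## V. CONCLUSION

For cluster-level span methods on ill-conditioned, high-dimensional strongly convex problems, we have determined the trade-off between server communication and the number of clusterings up to universal constants. Random re-clustering with $\varrho=\Theta(\sqrt{\kappa/N})$ is optimal, and knowledge of the data does not improve its worst-case cost. For node-level methods, our bounds on the longest optimal period differ by a factor $O(K\ln K)$. Closing this gap and weakening the condition $\kappa\ge12N^3\ln^2K$ remain open.
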